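# Instability of Hadamard Matrices and Uncorrelated Hash Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Most hashing methods enforce the bit uncorrelation constraint only approximately, and regard a nearly feasible code as a substitute for a feasible one. We show that such a code can be asymptotically as far as possible from every feasible code. For every finite $p$ and all large $n$, we construct an $n\times n$ sign matrix whose normalized Gram matrix is within $o(1)$ of the identity in the normalized Schatten $p$-norm, but which differs from every Hadamard matrix of order $n$ in a fraction $1/2-o(1)$ of its entries. The same holds for balanced codes of $c$ bits, with errors polynomially small in $c$, when $c$ is large and the number $n$ of samples is a multiple of a suitable power of two. In the other direction, if $4\mid n$ and $n\gg c^4\log(2c)$, a balanced code with Schatten $p$-error $o(c^{-1/(2p)})$ is close to a feasible code. For such sample sizes, the operator norm is therefore the only normalized Schatten norm that gives an error bound independent of the code length.**

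***Index Terms*—Error bound, Hadamard matrix, learning to hash, pairwise independence, quantization error, stability.**

## I. Introduction

Learning to hash represents $n$ samples by the columns of a matrix $B\in\{-1,1\}^{c\times n}$. Since spectral hashing [2], it has been standard to ask for balanced and uncorrelated bits, that is, $B\mathbf 1=0$ and $BB^{\mathrm T}=nI$. The second condition says that $B$ is a partial Hadamard matrix, and it is seldom enforced exactly. Iterative quantization [3] minimizes the distance between a binary code and a rotated real embedding. Discrete graph hashing [4] keeps the code close to a real matrix that satisfies the constraints. Other methods penalize $BB^{\mathrm T}/n-I$ [5].

Wang, Li, and Shen [1] justified a penalty of this kind by an error bound, which estimates the distance to the feasible set by the violation of the constraints. Their bound for the uncorrelation constraint has the constant $(nc)^{3/2}$, and it is at least the diameter of the cube at every infeasible balanced code. It proves equivalence for very large penalty parameters, but says nothing about the nearly feasible codes allowed by moderate ones. This leaves a basic question: is a nearly uncorrelated code near an uncorrelated code? For square matrices, is a nearly Hadamard matrix near a Hadamard matrix?

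Related questions have been studied in other fields. When the columns range over a sphere instead of a cube, the question is a form of the Paulsen problem, for which Kwok *et al.* [6] and Hamilton and Moitra [7] proved bounds independent of the number of columns. Alon *et al.* [8] and O'Donnell and Zhao [9] bounded the total variation distance from a distribution to the pairwise independent ones. The bound in [9] is useful when the sum of all squared biases and correlations is small. Nearly Hadamard matrices were studied by Banica *et al.* [10] and by Dong and Rudelson [11]. Alman and Williams [12] and Malykhin [13] showed that the Walsh matrix has low-rank approximations in the Hamming and $L_1$ metrics. Our obstruction exploits a similar gap between $L_1$ and $L_2$. To our knowledge, no earlier work decides the question above.

We answer it in the negative. The contributions are as follows.

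1) For every finite $p$ and all large orders, we construct square sign matrices that are nearly orthogonal in the normalized Schatten $p$-norm and asymptotically uncorrelated with every Hadamard matrix.
2) For long balanced codes and suitable sample sizes, we obtain the same conclusion at a polynomial rate. Consequently, vanishing quantization error does not imply closeness to a feasible code.
3) For $4\mid n$ and $n\gg c^4\log(2c)$, we prove an error bound for all Schatten norms. It shows that the penalties of [1], divided by $n$, control the distance from a binary code to the feasible set with an absolute constant.

Section II states the results. Section III gives the constructions, and Section IV proves the error bound. Section V concludes the paper.

Notation: We write $\|X\|$, $\|X\|_{\rm op}$, and $\|X\|_*$ for the Frobenius, operator, and nuclear norms, and $\langle X,Y\rangle=\mathrm{tr}(XY^{\mathrm T})$. For sign matrices, $d_H$ is the fraction of entries in which they differ. We use $\mathbf 1$ for the all-ones vector and $[m]$ for $\{1,\dots,m\}$. Logarithms are natural unless a base is shown.

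## II. Stability of the Hashing Constraints

### A. General Hashing Problem

The constrained hashing problem minimizes a loss $\mathcal L(B)$ over

$$\mathcal W=\{B\in\{-1,1\}^{c\times n}: B\mathbf 1=0,\ BB^{\mathrm T}=nI\}.$$

Its continuous formulation in [1] is

$$\min_{B\in[-1,1]^{c\times n}}\ \mathcal L(B)+\eta_1\varphi_1(B)+\eta_2\varphi_2(B)+\eta_3\varphi_3(B),\tag{1}$$

where $\varphi_1(B)=cn-\|B\|^2$, $\varphi_2(B)=\|B\mathbf 1\|$, and $\varphi_3(B)=\|BB^{\mathrm T}\|-n\sqrt c$.

Let $\mu_1,\dots,\mu_c$ be the eigenvalues of $BB^{\mathrm T}/n$. We measure the violation of uncorrelation by the *defect*

$$\delta_p(B)=\Big(\frac1c\sum_{i=1}^c|\mu_i-1|^p\Big)^{1/p},\qquad \delta_\infty(B)=\max_i|\mu_i-1|.$$

It is nondecreasing in $p$. For a sign matrix the $\mu_i$ have mean one, so

$$\varphi_3(B)=n\sqrt c\,\Big(\sqrt{1+\delta_2(B)^2}-1\Big).\tag{2}$$

Our lower bounds hold against a class much larger than $\mathcal W$. For $K\ge1$, let

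$$\mathrm{cor}_K(B)=\max\Big\{\frac{\langle B,H\rangle}{cn}:\ H\in[-1,1]^{c\times n},\ \|H\|_{\rm op}\le K\sqrt n\Big\}.$$

If $B$ and $H$ are sign matrices and $HH^{\mathrm T}=nI$, then $d_H(B,H)\ge(1-\mathrm{cor}_K(B))/2$. No lower bound above $1/2$ is possible, since $H$ can be replaced by $-H$.

### B. Main Results

*Theorem 1:* For every $p\in[1,\infty)$ there is $\gamma>0$ such that, for all sufficiently large $n$, some $B\in\{-1,1\}^{n\times n}$ satisfies

$$\delta_p(B)\le(\log n)^{-\gamma}\quad\text{and}\quad\mathrm{cor}_K(B)\le(\log n)^{-\gamma}\ \text{ for }K=(\log n)^\gamma.$$

In particular, $d_H(B,H)\ge1/2-o(1)$ for every Hadamard matrix $H$ of order $n$.

*Theorem 2:* For every $p\in[1,\infty)$ there are $\gamma,C>0$ with the following property. For all sufficiently large $c$ there is a power of two $n_0$, with $c<n_0\le c^C$, such that for every multiple $n$ of $n_0$ some $B\in\{-1,1\}^{c\times n}$ satisfies

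$$B\mathbf 1=0,\qquad\delta_p(B)\le c^{-\gamma},\qquad\mathrm{cor}_K(B)\le c^{-\gamma}\ \text{ for }K=c^\gamma.$$

For these $n$, the set $\mathcal W$ is nonempty: take $c$ nonconstant rows of the Walsh matrix of order $n_0$ and repeat the columns.

*Theorem 3:* There is an absolute constant $C$ such that, if $4\mid n$ and $\mathcal W\ne\emptyset$, then for all $B\in\{-1,1\}^{c\times n}$ and $p\in[1,\infty]$,

$$d_H(B,\mathcal W)\le C\left[\big(c^{1/(2p)}\delta_p(B)\big)^{\frac p{2p+4}}+\frac{\varphi_2(B)}n+c^2\sqrt{\frac{\log(2c)}n}\right].\tag{3}$$

For $p=\infty$, the first term means $\delta_\infty(B)^{1/2}$. For $p=2$, it may be replaced by $(\varphi_3(B)/n)^{1/8}$.

*Remark 1:* Consider balanced codes with $4\mid n$ and $n\gg c^4\log(2c)$. By Theorems 2 and 3, $\delta_p\to0$ forces $d_H(B,\mathcal W)\to0$ uniformly in $c$ if and only if $p=\infty$. For $p=2$, the bound of [9] on the column distribution requires $\delta_2=o(c^{-1/2})$. In the weaker Hamming metric, we find that $o(c^{-1/4})$ suffices and that $c^{-\gamma}$ does not, for some $\gamma>0$.

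### C. Consequences

*Corollary 1:* Let $c,n,\gamma$, and the code $B_0$ be as in Theorem 2 with $p=2$.

1) There is a real matrix $Y$ with $YY^{\mathrm T}=nI$ and $Y\mathbf 1=0$ such that
$$\|Y-\mathrm{sign}(Y)\|^2\le c^{-2\gamma}cn,\qquad\min_{H\in\mathcal W}\|Y-H\|^2\ge(2-4c^{-\gamma})cn.$$
2) The loss $\mathcal L(B)=\|B-B_0\|^2$ is at least $(2-2c^{-\gamma})cn$ on $\mathcal W$. However, (1) has value at most $c^{-\gamma}cn$ for all $\eta_1,\eta_2$ and all $\eta_3\le c^{1/2+\gamma}$.

*Proof:* Take a thin singular value decomposition $B_0=U\Lambda V^{\mathrm T}$ with $V^{\mathrm T}\mathbf 1=0$, and let $Y=\sqrt n\,UV^{\mathrm T}$. Then

$$\|Y-B_0\|^2=n\sum_i(\sqrt{\mu_i}-1)^2\le cn\,\delta_2(B_0)^2.\tag{4}$$

This bounds the quantization error and gives $\langle Y,H\rangle\le2c^{-\gamma}cn$ on $\mathcal W$. For part 2, use the bound on $\mathrm{cor}_1(B_0)$, and evaluate (1) at $B_0$ using (2). ■

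Hadamard matrices are the equality cases of $|\det B|\le n^{n/2}$ for sign matrices and, after scaling, of $\sum_{i,j}|O_{ij}|\le n^{3/2}$ for orthogonal matrices. Both inequalities are unstable in the following sense.

*Corollary 2:* As $n\to\infty$, there are sign matrices $B$ and orthogonal matrices $O$ of order $n$ with

$$|\det B|=n^{n/2}e^{-o(n)},\qquad\sum_{i,j}|O_{ij}|=(1-o(1))n^{3/2},$$

such that $\mathrm{cor}_1(B)\to0$ and $\mathrm{cor}_1(\sqrt n\,O)\to0$.

*Proof:* Start from Theorem 1 with $p=2$. The computation (4) gives $O$. Choose $\epsilon\to0$ with $\epsilon^2\ge\delta_2(B)$, and let $j=\lceil\epsilon^2n\rceil$. At most $j$ of the $\mu_i$ are below $1-\epsilon$. Hence some principal minor of $BB^{\mathrm T}$ of order $n-j$ is at least $((1-\epsilon)n)^{n-j}/\binom nj$.

Keep these rows and replace the others one at a time. A random sign vector has expected squared distance $i$ from a subspace of codimension $i$, so the squared volume can be multiplied by at least $j!$. The squared determinant is then $n^ne^{-o(n)}$, and $\mathrm{cor}_1$ changes by at most $2j/n$. ■

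## III. Construction of Nearly Feasible Codes Far From the Feasible Set

We first construct a family of bits whose Gram matrix has moderate moments, and which cannot correlate with any bounded family having a Gram matrix of moderate operator norm. We then bring the Gram matrix close to the identity while keeping the second property. Random selection of rows does this for wide matrices. Square matrices require a separate lifting step.

### A. Parities of Biased Coins

We may assume that $p\ge2$ is an even integer. Fix a power of two $d\ge(10^4p)^p$. For a large integer $k$, set

$$\beta=\frac{16}d,\qquad m=(d+1)k,\qquad T=\binom mk,\qquad L=e^{\beta k/128}.$$

Throughout this section, constants may depend on $p$.

Let $x_1,\dots,x_m$ be independent signs with mean $\beta$. For each $k$-element set $S\subset[m]$, define the bit $\chi_S=\prod_{i\in S}x_i$. The $T\times T$ Gram matrix of these bits is

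$$G_{S,S'}=\mathbb E\chi_S\chi_{S'}=\beta^{|S\triangle S'|}.$$

The largest term of $\sum_i\binom mi d^{-i}$ is the one with $i=k$. Therefore,

$$T\le d^k(1+1/d)^m\le(m+1)T.\tag{5}$$

*Lemma 1:* For all sufficiently large $k$, $\mathrm{tr}\,G^p\le LT$.

*Proof:* Let $z=d^{-1/p}\le1/(10^4p)$ and

$$A=\begin{pmatrix}1&\beta\sqrt z\\ \beta\sqrt z&z\end{pmatrix}.$$

Expand the trace and drop the restriction on the sizes of the sets. With $S_{p+1}=S_1$, the resulting sum factors over the $m$ coordinates:

$$z^{pk}\,\mathrm{tr}\,G^p\le\sum_{S_1,\dots,S_p\subseteq[m]}\ \prod_{t=1}^pz^{|S_t|}\beta^{|S_t\triangle S_{t+1}|}=(\mathrm{tr}\,A^p)^m.$$

The eigenvalues of $A$ are $1+u$ and $z-u\ge0$, where $u\ge0$ and $u(1+u-z)=\beta^2z$. Thus $u\le2\beta^2z$ and $\mathrm{tr}\,A^p\le(1+1/d)e^{2p\beta^2z}$. By (5) and $m\beta\le17k$,

$$\mathrm{tr}\,G^p\le(m+1)Te^{34pz\beta k}\le(m+1)T\sqrt L.$$

Finally, $m+1\le\sqrt L$ for large $k$. ■

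The next lemma is the obstruction. It uses the bound on the entries and the bound on the operator norm on different parts of the boundary of a plane domain.

*Lemma 2:* Let $\mathcal S$ be a family of $c$ distinct $k$-element subsets of $[m]$. On any probability space carrying the coins $x_i$, let $h_S$, $S\in\mathcal S$, be real random variables with $|h_S|\le1$ and $(\mathbb Eh_Sh_{S'})_{S,S'}\preceq K^2I$. Then

$$\Big|\frac1c\sum_{S\in\mathcal S}\mathbb Eh_S\chi_S\Big|^3\le\frac{2K^2T}{c}\,L^{-16}.\tag{6}$$

*Proof:* We must bound $|P(0)|^3$, where

$$P(w)=\frac1c\sum_{S\in\mathcal S}\mathbb E\Big[h_S\prod_{i\in S}(x_i+w)\Big].$$

For real $w\in[-1,1]$, we have $|x_i+w|=1+x_iw$. Hence $|P(w)|\le(1+\beta w)^k$, and

$$|P(w)|\le e^{-\beta k/4}\quad\text{for }w\in[-1,-1/4].\tag{7}$$

For a second bound, expand

$$\prod_{i\in S}(x_i+w)=\sum_{j=0}^k(w+\beta)^jf_{S,j},\qquad f_{S,j}=\sum_{\substack{U\subseteq S\\|U|=k-j}}\ \prod_{i\in U}(x_i-\beta).$$

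The products in the last sum are orthogonal, so $\mathbb Ef_{S,j}^2\le\binom kj$. For fixed $j$, all the $f_{S,j}$ lie in one subspace of $L_2$ of dimension $\binom m{k-j}\le Td^{-j}$. Let $\Pi_j$ be the orthogonal projection onto it.

The hypothesis gives $\sum_S(\mathbb Eh_Sf)^2\le K^2$ for every unit vector $f\in L_2$. Summing over an orthonormal basis of the subspace yields $\sum_S\mathbb E(\Pi_jh_S)^2\le K^2Td^{-j}$. By the Cauchy–Schwarz inequality,

$$\Big|\frac1c\sum_S\mathbb Eh_Sf_{S,j}\Big|\le K\sqrt{T/c}\,\sqrt{\tbinom kjd^{-j}}.$$

The same inequality gives

$$\sum_j\sqrt{\tbinom kjd^{-j}}\le\Big(\sum_j2^{-j}\Big)^{1/2}(1+2/d)^{k/2}\le\sqrt2\,e^{k/d}.$$

On the complex disc $|w+1/4|\le3/4$ we have $|w+\beta|\le1$, and therefore

$$|P(w)|\le K\sqrt{2T/c}\;e^{k/d}.\tag{8}$$

We combine (7) and (8) by the classical two-constants argument [16]. Put $\zeta=(4w+1)/3$. Then (8) holds on the unit disc and (7) holds on the slit $[-1,0]$. The function

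$$\omega(\zeta)=1-\frac4\pi\,\mathrm{Re}\arctan\sqrt\zeta$$

is bounded and harmonic in the slit disc. Except at $\zeta=-1$, its boundary values are one on the slit and zero on the circle. Moreover, $w=0$ corresponds to $\zeta=1/3$, and $\omega(1/3)=1/3$. The maximum principle for the subharmonic function $\log|P|$ gives

$$|P(0)|^3\le e^{-\beta k/4}\cdot\frac{2K^2T}c\,e^{2k/d}.$$

Since $2/d=\beta/8$, this is (6). ■

In what follows, we realize the coins on a uniform probability space with $q=(2/\beta)^m$ points. Each coin is a function on $2/\beta$ points that equals $1$ on $1/\beta+1$ of them. Thus $q$ is a power of two, $q\ge2^m\ge T$, and each $\chi_S$ is a sign vector of length $q$.

### B. Proof of Theorem 2

Given a large $c$, take the least $k$ for which $c\le TL^{-2}$. By (5), $T$ grows by a factor $O(k)$ when $k$ increases by one. Hence

$$L^{-4}\le c/T\le L^{-2}.$$

In particular, $\log c$, $\log q$, and $\log L$ are all of order $k$.

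Choose a uniformly random family $\mathcal S$ of $c$ sets, and let $G_{\mathcal S}$ be the corresponding principal submatrix of $G$. In the expansion of $\mathrm{tr}(G_{\mathcal S}-I)^p$, every nonzero term involves at least two distinct sets. Such a term is present with probability at most $(c/T)^2$. All terms are nonnegative, so Lemma 1 gives

$$\mathbb E\,\mathrm{tr}(G_{\mathcal S}-I)^p\le(c/T)^2LT\le c/L.$$

Fix a family satisfying this bound, and let $F$ be the $c\times q$ matrix with rows $\chi_S$, $S\in\mathcal S$. Set $n_0=2q$ and $B=[F,-F,\dots,F,-F]$. Then $B\mathbf 1=0$ and $BB^{\mathrm T}/n=G_{\mathcal S}$, so $\delta_p(B)\le L^{-1/p}$.

Let $H$ be admissible in the definition of $\mathrm{cor}_L(B)$. Negate its columns in the blocks where $B$ equals $-F$, and regard its rows as random variables on the uniform space $[n]$. Lemma 2 gives

$$\mathrm{cor}_L(B)^3\le2L^{2+4-16}\le L^{-3}.$$

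Since $L$ is at least a fixed positive power of $c$, the theorem follows. ■

### C. Lifting to Square Matrices

We now give a linear map that averages the spectrum of any square sign matrix and keeps the matrix square. It uses the anticommuting Jordan–Wigner signs, which also appear in Huang's signing of the hypercube [14], and the coloring of the cube by Hamming syndromes. Substituting matrices into anticommuting arrays is a classical idea from the theory of orthogonal designs [15].

*Lemma 3:* Let $q$ and $r$ be powers of two, let $s$ be the order of a Hadamard matrix, and let $n=(2q)^rs$. For every $F\in\{-1,1\}^{q\times q}$ there is $B\in\{-1,1\}^{n\times n}$ such that the following hold.

1) A uniformly random eigenvalue of $BB^{\mathrm T}/n$ is distributed as $(\xi_1+\dots+\xi_r)/r$, where the $\xi_t$ are independent uniformly random eigenvalues of $FF^{\mathrm T}/q$.
2) $\mathrm{cor}_K(B)\le\mathrm{cor}_{K\sqrt r}(F)$ for all $K\ge1$.

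*Proof:* For a real $q\times q$ matrix $Z$, define

$$\hat Z=\begin{pmatrix}0&Z\\Z^{\mathrm T}&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I_q&0\\0&-I_q\end{pmatrix},$$

$$D_t(Z)=\Sigma^{\otimes(t-1)}\otimes\hat Z\otimes I_{2q}^{\otimes(r-t)}\otimes I_s,\qquad D(Z)=\sum_{t=1}^rD_t(Z).$$

Since $\Sigma\hat Z=-\hat Z\Sigma$, the symmetric matrices $D_t(Z)$ anticommute in pairs. Hence $D(Z)^2=\sum_tD_t(Z)^2$.

Index the rows and columns by

$$v=((u_1,y_1),\dots,(u_r,y_r),j)\in(\mathbb F_2\times\mathbb Z_q)^r\times[s].$$

A *neighbor* of $v$ is obtained by choosing $t$, flipping $u_t$, and replacing $y_t$ by any $y'\in\mathbb Z_q$. Row $v$ of $D(Z)$ is supported on these $rq$ neighbors. The corresponding entry is $\pm Z_{y_t,y'}$ if $u_t=0$, and $\pm Z_{y',y_t}$ otherwise.

List the elements of $\mathbb F_2^{\log_2r}$ as $g_1,\dots,g_r$, and give $v$ the color

$$\Big(\sum_tu_tg_t,\ \sum_ty_t\Big)\in\mathbb F_2^{\log_2r}\times\mathbb Z_q.$$

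Every index has exactly one neighbor of each color. Each color class has size $n/(rq)$, which is $s$ times a power of two and so is a Hadamard order. Let $W$ be block diagonal, with a Hadamard matrix on each color class, and put

$$\mathcal B(Z)=D(Z)W.$$

Only one term contributes to the $(v,w)$ entry of this product, namely that of the neighbor of $v$ with the color of $w$. Thus every entry of $\mathcal B(Z)$ is an entry of $Z$ multiplied by a fixed sign. If $(v,w)$ is uniform, this neighbor is uniform among the neighbors of $v$, so all positions of $Z$ are used equally often.

It follows that $B=\mathcal B(F)$ is a sign matrix. Since $WW^{\mathrm T}=\frac n{rq}I$,

$$\frac{BB^{\mathrm T}}n=\frac1r\sum_{t=1}^r\frac{D_t(F)^2}q.$$

The $t$th summand acts as $\mathrm{diag}(FF^{\mathrm T},F^{\mathrm T}F)/q$ on the $t$th tensor factor and as the identity on the others. This proves part 1.

For part 2, note that $\|D_t(Z)\|_*=(n/q)\|Z\|_*$. Therefore,

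$$\|\mathcal B(Z)\|_*\le\sqrt r\,(n/q)^{3/2}\|Z\|_*.\tag{9}$$

Let $H$ be admissible for $\mathrm{cor}_K(B)$, and define the $q\times q$ matrix $H'$ by

$$\frac{\langle H',Z\rangle}{q^2}=\frac{\langle H,\mathcal B(Z)\rangle}{n^2}\quad\text{for all }Z.$$

Each entry of $H'$ is a signed average of entries of $H$, so it lies in $[-1,1]$. By (9), $|\langle H',Z\rangle|\le K\sqrt{rq}\,\|Z\|_*$. Hence $\|H'\|_{\rm op}\le K\sqrt r\sqrt q$, and taking $Z=F$ proves part 2. ■

### D. Proof of Theorem 1

We choose $r$ large enough to concentrate the spectrum and small enough to retain the obstruction.

Let $T'$ be the largest power of two not exceeding $T$, and let $a=q/T'$. Choose any $T'$ distinct parities $\chi_S$, with Gram matrix $G'$. Repeat each of them $a$ times to form a $q\times q$ sign matrix $F$. Let $R$ be a power of two in $[L^3,2L^3]$. Apply Lemma 3 with $r=aR$ and any Hadamard order $s$, and call the resulting matrix $B'$.

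First we bound the correlation. Given a matrix admissible for $\mathrm{cor}_{L\sqrt r}(F)$, average the $a$ rows belonging to each set $S$. The averaging map has norm $a^{-1/2}$. We thus obtain functions $h_S$, bounded by one, whose Gram matrix is at most $(L^2r/a)I=L^2RI$. Their average correlation with the $\chi_S$ equals that of the given matrix with $F$. Lemmas 2 and 3 give

$$\mathrm{cor}_L(B')^3\le4L^2RL^{-16}\le L^{-3}.\tag{10}$$

Next we bound the defect. The nonzero eigenvalues of $FF^{\mathrm T}/q$ are $a$ times those of $G'$. Since $G$ has nonnegative entries and unit diagonal,

$$\mathrm{tr}(G')^2\le\mathrm{tr}(G')^p\le\mathrm{tr}\,G^p\le2LT'.$$

The variables in Lemma 3 therefore satisfy

$$\mathbb E\xi=1,\qquad\mathbb E\xi^2\le2La,\qquad\mathbb E\xi^p\le2La^{p-1}.$$

Rosenthal's inequality [17] states that independent centered variables satisfy

$$\mathbb E\Big|\sum_tX_t\Big|^p\le C_p\Big[\sum_t\mathbb E|X_t|^p+\Big(\sum_t\mathbb EX_t^2\Big)^{p/2}\Big].$$

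Applying it to $X_t=(\xi_t-1)/r$, we obtain, for large $k$,

$$\delta_p(B')^p\le C_p'\big[2LR^{1-p}+(2L/R)^{p/2}\big]\le L^{-1}.\tag{11}$$

It remains to reach every large order $n$. There is a constant $C$ with $r\log_2(2q)\le e^{Ck}$. Take the largest $k$ with $e^{Ck}\le\frac12\log_2n$. Then $(2q)^r\le\sqrt n$, and $L$ is at least a fixed positive power of $\log n$.

By Paley's theorem [18], $\ell+1$ is a Hadamard order for every prime $\ell\equiv3\pmod4$. By the prime number theorem for this progression, with its classical error term, $[x,x(1+1/\log x)]$ contains such an order for all large $x$. We can therefore choose $s$ so that $B'$ has order $n'\in[n,n(1+2/\log n)]$. Let $B$ be any $n\times n$ submatrix of $B'$.

Extending test matrices by zeros and using (10), we get $\mathrm{cor}_L(B)\le4/L$. The decreasingly ordered eigenvalues of the two normalized Gram matrices satisfy $\mu_i\le(n'/n)\mu_i'$. By (11), the positive parts of the numbers $\mu_i-1$ have normalized $\ell_p$-norm at most

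$$\epsilon=4L^{-1/p}+2/\log n.$$

The negative parts lie in $[0,1]$ and have the same mean as the positive parts. Hence $\delta_p(B)\le\epsilon+\epsilon^{1/p}$. Choosing $\gamma$ small enough completes the proof. ■

*Remark 2:* Lemma 2 holds on an arbitrary probability space. Thus the column distribution in Theorem 2 is also far from every distribution of pairwise independent unbiased signs: under any coupling, an expected fraction $1/2-o(1)$ of the bits differ. The obstruction is not caused by the integrality of sample counts.

## IV. Error Bound for the Hashing Constraints

### A. Exact Correction

The next lemma cancels correlations by mixing in a correcting distribution, as in [8] and [9]. This distribution is obtained by Krivine's sine device [19]. An elementary switching of columns then removes the sampling error.

*Lemma 4:* Let $\ell\ge2$, $4\mid n$, $\rho>0$, and $\tau=50\ell^2\sqrt{(\log\ell)/n}\le1/2$. Let $z_1,\dots,z_n$ be independent random vectors in $\{-1,1\}^\ell$ with

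$$\frac1n\sum_v\mathbb Ez_vz_v^{\mathrm T}=I+E.$$

Suppose that $E\preceq\rho I$ and that every row of $E$ has norm at most $\rho$. Then we can change an expected number of at most $(4\rho+\tau)n+1$ of these vectors so that, with probability at least $1/2$, they form a sign matrix $H$ with $HH^{\mathrm T}=nI$.

*Proof:* Put $A=-E/(4\rho)$ and $\Gamma=I+\sin(\pi A/2)$, with the sine taken entrywise. The matrix $A$ has zero diagonal and row norms at most $1/4$, and $A\succeq-I/4$. Since $|\sin(\pi t/2)-\pi t/2|\le|t|^3$, a bound on the row sums gives

$$\Gamma\succeq(1-\pi/8-1/64)I\succ0.$$

By the arcsine formula, the signs of a centered Gaussian vector with covariance $\Gamma$ have second moment matrix $I+A$.

Independently for each $v$, *reserve* column $v$ with probability $\tau$. If it is not reserved, replace it by a fresh such sign vector with probability $4\rho/(1+4\rho)$. Each off-diagonal Gram entry of the unreserved columns is then a sum of $n$ independent terms in $[-1,1]$, and this sum has mean zero. By the Hoeffding and Chebyshev inequalities, with probability at least $1/2$ all these entries are at most $4\sqrt{n\log\ell}$ in absolute value and at least $\tau n/2$ columns are reserved. We continue on this event.

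Let $Q$ be a power of two with $2\ell\le Q<4\ell$. Group the reserved columns into blocks of size $Q$, leaving fewer than $Q$ over. The number of columns outside the blocks is divisible by four. Change one of them, if necessary, so that each row has an even number of minus signs outside the blocks. The off-diagonal Gram entries of the outside columns are now multiples of four, of absolute value at most

$$4\sqrt{n\log\ell}+Q+2\le12\sqrt{n\log\ell}.$$

Any sign vector is a column of some $\ell\times Q$ sign matrix with orthogonal rows, obtained by changing the signs of Walsh rows. Let $e_i$ be a coordinate vector, and let $t\in\{0,\pm1\}^\ell$ be supported on indices larger than $i$. Let $w$ be the indicator of the coordinates outside the supports of $e_i$ and $t$. Fill two blocks with such matrices, containing the columns $w+e_i-t$ and $w-e_i+t$ respectively. Replacing these columns by $w+e_i+t$ and $w-e_i-t$ changes the Gram matrix by exactly

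$$4(e_it^{\mathrm T}+te_i^{\mathrm T}).$$

At most $3\ell\sqrt{n\log\ell}$ pairs of blocks therefore cancel all the off-diagonal entries. They use at most $24\ell^2\sqrt{n\log\ell}\le\tau n/2$ columns. Fill the remaining blocks with Walsh rows. ■

### B. Proof of Theorem 3

Put $\epsilon=c^{1/(2p)}\delta_p(B)$. Since $d_H\le1$, we may assume that the bracket in (3) is below a small absolute constant. Fix $\delta\in(0,1]$ with $\delta\ge2\epsilon^{p/(p+2)}$, where the exponent is one for $p=\infty$.

We first remove the large eigenvalues. Let $\Pi$ be the spectral projection of $BB^{\mathrm T}/n$ onto its eigenvalues above $1+\delta$, and let $t$ be their sum. For $p=\infty$, $\Pi=0$. Otherwise, each such eigenvalue satisfies $\mu\le2((\mu-1)/\delta)^p$, so

$$\mathrm{tr}\,\Pi\le t\le2\delta^{-p}\epsilon^p\sqrt c\le\delta^2\sqrt c.$$

Writing $b_v$ for the columns of $B$, define

$$\mathcal I=\{i:\Pi_{ii}\le t/(\delta c)\},\qquad\mathcal J=\{v:\|\Pi b_v\|^2\le t/\delta\}.$$

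By Markov's inequality, these sets omit at most a fraction $\delta$ of the rows and of the columns. On $\mathcal I\times\mathcal J$,

$$|(\Pi B)_{iv}|\le\sqrt{\Pi_{ii}}\,\|\Pi b_v\|\le\frac t{\delta\sqrt c}\le\delta.$$

Let $Y$ equal $(B-\Pi B)/(1+\delta)$ on $\mathcal I\times\mathcal J$ and zero elsewhere. Then $Y\in[-1,1]^{c\times n}$ and $\|Y\|_{\rm op}^2\le(1+\delta)n$. Also, $Y_{iv}B_{iv}\ge1-2\delta$ on $\mathcal I\times\mathcal J$. Since at most $\delta n$ columns were omitted,

$$\|Y\mathbf 1\|\le\|B\mathbf 1\|+\|(I-\Pi)B\|_{\rm op}\sqrt{\delta n}\le\varphi_2(B)+\sqrt{2\delta}\,n.$$

Now round the entries independently to a sign matrix $\tilde B$ with mean $Y$. Then $\mathbb E\,d_H(B,\tilde B)\le2\delta$. Let $\tilde G=\mathbb E\tilde B\tilde B^{\mathrm T}/n$. On $\mathcal I\times\mathcal I$, it differs from $YY^{\mathrm T}/n$ by a diagonal matrix with entries in $[0,5\delta]$. Its other rows are those of the identity. Hence

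$$0\preceq\tilde G\preceq(1+6\delta)I.$$

As $\tilde G_{ii}=1$, we have $(\tilde G^2)_{ii}\le1+6\delta$. Thus the rows of $\tilde G-I$ have norm at most $\sqrt{6\delta}$.

Append an all-ones row to $\tilde B$. This borders $\tilde G$ by the vector $Y\mathbf 1/n$, so Lemma 4 applies with

$$\ell=c+1,\qquad\rho=8\sqrt\delta+\varphi_2(B)/n.$$

When the correction succeeds, multiply each column by its last entry and delete the last row. The result lies in $\mathcal W$, and this step does not affect the unchanged columns. Conditioning on success at most doubles the expected distance. Therefore,

$$d_H(B,\mathcal W)\le2(2\delta+4\rho+\tau+1/n).$$

Letting $\delta$ decrease to $2\epsilon^{p/(p+2)}$ gives (3).

Finally, let $p=2$ and $u=\varphi_3(B)/n$. We may assume $u\le1$. By (2), $\epsilon^2=2u+u^2/\sqrt c\le3u$, which proves the last assertion. ■

## V. Conclusion

We showed that Hadamard matrices and balanced uncorrelated codes are unstable in every normalized Schatten norm of finite exponent. A sign matrix can have vanishing defect and still differ from every exact solution in almost half of its entries. For sufficiently many samples, we also showed that control in the operator norm, or control of the penalties of [1] on the scale $n$, restores stability.

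The counterexamples are asymptotic, and their exponents are too small to give conclusions at the code lengths used in practice. Two questions remain open. One is the exact threshold between $c^{-1/(2p)}$ and $c^{-\gamma}$. The other is whether square sign matrices of a Hadamard order with small operator-norm defect must be close to Hadamard matrices.
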